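# An Elementary Proof of the MSE Bound for Distributed K-Means++ and Its Range of Validity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Armacki and Kar studied a center initialization in which every user runs K-means++ locally and a server clusters and averages the results. Their main theorem bounds the mean-squared error (MSE) by the population variance $\sigma_k^2$, plus a term decaying exponentially in the number of users. It assumes informally that $\sigma_k\ll R_k$, where $R_k$ is the population radius. We show that the theorem is false if this means that $\sigma_k/R_k$ is below a fixed constant, however small. We then give an elementary, self-contained proof of the same inequality, with all constants unchanged, when it means $\sigma_kR_k\log_2K\le 2^{-10}\delta^2$, where $K$ is the number of populations and $\delta$ is the gap between them. This condition is the weakest possible, up to its numerical constant. Without it, a few lines give the inequality with $R_k^2$ in place of $\sigma_k^2$.**

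***Index Terms*—distributed clustering, center initialization, K-means++, selection bias, mean-squared error**

## I. Introduction

Center-based clustering methods improve $K$ centers iteratively, and their output can depend heavily on the starting point. The standard remedy is K-means++ [1], which draws the initial centers, or *seeds*, from the data one at a time, favoring points far from the seeds already drawn. This rule helps to find new clusters, but it also favors outliers.

When the data is spread over $m$ users, clustering has been observed to be less sensitive to initialization [2]–[4]. The explanation suggested in [3] is that the users draw $mK$ seeds in total, so a cluster is rarely missed by all of them. Armacki and Kar [5] formalized this in the client-server setup. Their Theorem 1 asserts that the MSE of the averaged seeds exceeds the population variance by at most an exponentially small term.

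**Literature review.** Two lines of work are relevant to ours.

*a) Distributed clustering:* The closest work is [5], from which we take the model, the method and the target inequality. We also follow its plan of bounding the probability of missing a population draw by draw, and then showing that the server groups the seeds correctly. The notion of an admissible clustering algorithm comes from [6]. A peer-to-peer scheme of the same kind is tested in [4].

*b) Initialization guarantees:* The $\mathcal O(\log K)$ approximation guarantee of [1] was sharpened in [7], [8]. We use two ideas familiar from these analyses: the first seed in a distant cluster is nearly uniform in it, and draws wasted on covered clusters are governed by a harmonic sum. A cluster made of a bulk and an outlier shows the bias of the first seed in [7]. Our counterexample places such a cluster on a simplex. It is close to the instance for greedy K-means++ in [9], where the chance of drawing one bad point accumulates harmonically. These works bound the clustering cost of one run, rather than the error of seeds averaged over many runs.

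**Contributions.** Our aim is a simple and complete proof of [5, Theorem 1]. The argument in [5] bounds the MSE of an average of seeds by $\sigma_k^2$, as if the seeds were fresh samples from the population. They are not, and Theorem 2 shows that the statement itself fails unless the meaning of $\sigma_k\ll R_k$ depends on $K$. *No proof of the unrestricted statement is therefore possible.* Theorem 1 gives two replacements. The first keeps the hypotheses and replaces $\sigma_k^2$ by $R_k^2$, and it needs only a short coverage estimate and the triangle inequality. The second keeps the inequality exactly and quantifies $\sigma_k\ll R_k$, optimally up to a constant. It needs one further lemma, which supplies the step missing from [5]. No result from the literature is used in the proofs.

**Paper organization.** Section II gives the assumptions and Section III recalls the method. Section IV contains the results and proofs, and Section V concludes.

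**Notation.** We write $[K]=\{1,\dots,K\}$ and $L=\log_2K$. The Euclidean norm on $\mathbb R^p$ is $\|\cdot\|$, and $d(x,\mathcal C)=\min_{c\in\mathcal C}\|x-c\|$. For an event $B$, we let $\mathbb E[Z;B]=\mathbb E[Z\mathbf 1_B]$. Samples and seeds are counted with multiplicity.

## II. Problem Setup

There are $m\ge2$ users and $K\ge2$ populations $P_k$, with means $\mu_k\in\mathbb R^p$. We use the model of [5].

**Assumption 1.** *For each $k\in[K]$ there are constants $0<\sigma_k\le R_k$ such that $X\sim P_k$ satisfies $\|X-\mu_k\|\le R_k$ almost surely and $\mathbb E\|X-\mu_k\|^2\le\sigma_k^2$.*

In [5] the relation between the two constants is written $\sigma_k\ll R_k$. It is neither quantified nor used there. Let $R=\max_kR_k$ and $D=\max_{k,l}\|\mu_k-\mu_l\|$.

**Assumption 2.** *For some $r\ge4R$, we have $\|\mu_k-\mu_l\|\ge r$ whenever $k\ne l$.*

The standing assumption in [5] is $r>R\sqrt6$, but the theorem there requires $r\geq2(\alpha+1)R>4R$, so nothing is lost. Samples from different populations are at least $\delta=r-2R\ge2R$ apart, and any two samples are at most $D+2R$ apart.

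**Assumption 3.** *Every user holds $n\ge K$ samples from each population, and all samples are independent.*

The results are expressed through the quantities
$$
q=\frac{r^2-6R^2}{4(D+2R)^2},\qquad \theta=\Big(1-\frac qK\Big)^{mK},\qquad \gamma_k=\frac{\sigma_kR_kL}{\delta^2}.
$$

## III. Initialization Method

We now recall the method of [5], which uses a clustering algorithm $\Xi$ at the server.

**Algorithm 1** (Distributed K-means++ with clustering)

1. Each user independently draws $K$ seeds from its own samples. In each draw, a sample is chosen with probability proportional to its *weight*. All weights equal 1 in the first draw. Afterwards, the weight of $x$ is $d(x,\mathcal C)^2$, where $\mathcal C$ is the user's current set of seeds.
2. The server splits the $mK$ seeds into $K$ groups using $\Xi$, and returns the group averages $\widetilde c_1,\dots,\widetilde c_K$.

The requirement on $\Xi$ is the one introduced in [6].

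**Definition 1.** *Let $\alpha>1$. A partition of a dataset into groups $A_1,\dots,A_K$, with averages $b_1,\dots,b_K$, is* $\alpha$-separable *if*
$$\alpha\max_{k\in[K],\,a\in A_k}\|a-b_k\|<\min_{k\ne l}\|b_k-b_l\|.$$

**Definition 2.** *An algorithm $\Xi$ is* $\alpha$-admissible *if it recovers any $\alpha$-separable partition when run with suitable hyperparameters.*

As in [5], the server is understood to use such hyperparameters. One example that needs no tuning is single linkage, which merges the two closest groups until $K$ remain. It is 4-admissible for datasets of every size. Indeed, if $\varrho$ is the maximum in Definition 1 and $\alpha=4$, then distances within groups are at most $2\varrho$, while distances between groups exceed $2\varrho$.

## IV. Theoretical Analysis

We study the error $\mathrm{MSE}_k=\mathbb E\big[\min_{j\in[K]}\|\widetilde c_j-\mu_k\|^2\big]$, starting with the number of users that find each population.

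**Definition 3.** *A user* covers *population $k$ if one of its seeds comes from $P_k$. The number of such users is denoted by $M_k$.*

**Lemma 1.** *Under Assumptions 1–3, $\mathbb E\,8^{-M_k}\le\theta$ for all $k\in[K]$.*

*Proof.* Let $u=\delta^2/(D+2R)^2$. While population $k$ is uncovered, it carries at least a fraction $u/K$ of the total weight. A user thus covers it with probability $\pi\ge1-e^{-u}\ge u/(1+u)$. We have $q\le1/4$ and $q/u\le5/8$, the latter being equivalent to $(r-4R)(3r-8R)\ge0$. Hence $q/\pi\le q+q/u\le7/8$. Independence of the users and Bernoulli's inequality give
$$\mathbb E\,8^{-M_k}=(1-7\pi/8)^m\le(1-q)^m\le\theta.\qquad\square$$

The next lemma controls the selection bias of K-means++, by comparing runs in which a sample is moved or deleted. It is needed only for part (b) of Theorem 1.

**Lemma 2.** *Let Assumptions 1–3 hold and $\gamma_k\le2^{-10}$. For one user, let $S$ be the sum of $x-\mu_k$ over its seeds $x$ from population $k$, and let $\mathbb E_*$ denote expectation given that this user covers $k$. Then*
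$$\|\mathbb E_*S\|\le\frac{\sigma_k}2,\qquad \mathbb E_*\|S\|^2\le\frac{9+L}4\,\sigma_k^2.$$

*Proof.* Translate so that $\mu_k=0$, and write $\sigma=\sigma_k$, $\gamma=\gamma_k$. Since $\sigma\le R_k$ and $L\ge1$,
$$L\sigma^2\le2^{-10}\delta^2\quad\text{and}\quad\sigma\le\delta/32.\tag{1}$$
Let $X,X_1,X_2\sim P_k$ be independent. Denote the user's first seed from population $k$ by $Y$. Call its later seeds from this population *repeats*, and let $T$ be the sum of their norms, so that $\|S-Y\|\le T$.

*Step 1: moving a sample.* This step is valid for any positive number of samples from $P_k$. Place one of them at $x$, where $\|x\|\le R_k$, and let $g(x)$ be the probability that it becomes $Y$. By symmetry, given coverage, $Y$ has density $g/\mathbb Eg(X)$ with respect to $P_k$.

Suppose that the weights of two positions $x,x'$ satisfy $w\le\rho w'$ whenever $k$ is uncovered, for some $\rho\ge1$. We claim that $g(x)\le\rho g(x')$. Fix the other samples and any sequence of draws that has not covered $k$. From there, our sample becomes $Y$ with probability $(w+U)/(w+W)$. Here $W$ is the total weight of the other samples, and $U\le W$ is the sum of their weights, each multiplied by the probability of success after that sample is drawn. At the last draw $U=0$. By backward induction we may assume $U\le\rho U'$, and then
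$$\frac{w+U}{w+W}\le\frac{\rho w'+U}{\rho w'+W}\le\rho\,\frac{w'+U'}{w'+W},$$
which proves the claim.

Seeds from other populations are at least $r-R$ from the origin. With $\tau=\|x\|/(r-R)\le1/3$, the triangle inequality and the claim give
$$(1-\tau)^2g(0)\le g(x)\le(1+\tau)^2g(0).$$
Thus $g\le\frac{16}9g(0)$ and $|g(x)-g(0)|\le3g(0)\|x\|/\delta$. By (1), $\mathbb Eg(X)\ge\frac89g(0)$, so the density of $Y$ is at most 2. Using $\mathbb EX=0$, we get
$$\mathbb E_*\|Y\|^2\le2\sigma^2,\qquad\|\mathbb E_*Y\|=\frac{\|\mathbb E[(g(X)-g(0))X]\|}{\mathbb Eg(X)}\le\frac{4\sigma^2}\delta\le\frac\sigma8.\tag{2}$$

*Step 2: deleting samples.* Before draw $t\ge2$, at least $K-t+1$ populations are uncovered, so the total weight is at least $(K-t+1)n\delta^2$. Once $Y$ is drawn, a sample $x$ has weight at most $\|x-Y\|^2$. Also,
$$\sum_{i=1}^{K-1}\frac1i\le\sum_{i=1}^{K-1}\log_2\Big(1+\frac1i\Big)=L.$$
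Put $\lambda=L/\delta^2$ and fix $j<n$ samples $x_1,\dots,x_j$ of population $k$. Condition on the data and on the draws up to $Y$. If $Y$ is one of these samples, they cannot all be repeats. Otherwise, summing over the times at which they could be drawn, they are all repeats with probability at most $\prod_{i\le j}\big(\lambda\|x_i-Y\|^2/n\big)$.

Now delete these $j$ samples. This changes only the normalizing sums, which decrease, so *every sequence of draws that avoids the deleted samples becomes at least as likely.* In particular, each remaining sample is at least as likely to become $Y$. Population $k$ is also at least as likely to be missed, so the probability of covering it does not increase.

Let $Y_j$ have the law of $Y$ in this reduced run, given coverage. The reduced run does not depend on the deleted samples, so we take $Y_j$ independent of the $X_i$. Step 1 gives $\mathbb E\|Y_j\|^2\le2\sigma^2$. Sum over the at most $n^j$ ordered choices of samples and divide by the original coverage probability. For $j\in\{1,2\}$ and any function $\varphi\ge0$, this yields
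$$\mathbb E_*\sum_{z_1,\dots,z_j}\varphi(Y,z_1,\dots,z_j)\le\lambda^j\,\mathbb E\Big[\varphi(Y_j,X_1,\dots,X_j)\prod_{i\le j}\|X_i-Y_j\|^2\Big],\tag{3}$$
where the sum is over ordered tuples of distinct repeats. If $j=n=2$, the sum is empty and we set $Y_2=0$.

*Step 3: collecting terms.* For $\|y\|\le R_k$, let $\psi(y)=\lambda\mathbb E\big[\|X\|\,\|X-y\|^2\big]$. From $\|X-y\|^2\le2R_k(\|X\|+\|y\|)$ and $\lambda R_k\sigma=\gamma$, we get $\psi(y)\le2\gamma(\sigma+\|y\|)$, and hence $\mathbb E\psi(Y_j)^2\le(5\gamma\sigma)^2$. By (3) and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\mathbb E_*T&\le\mathbb E\psi(Y_1)\le5\gamma\sigma,\\
\mathbb E_*\big[\|Y\|T\big]&\le\mathbb E\big[\|Y_1\|\psi(Y_1)\big]\le8\gamma\sigma^2,\\
\mathbb E_*T^2&\le\lambda\mathbb E\big[\|X\|^2\|X-Y_1\|^2\big]+\mathbb E\psi(Y_2)^2\le\big(L/4+5\gamma+25\gamma^2\big)\sigma^2.
\end{aligned}
$$
The last bound uses $\|X-Y_1\|^2\le R_k^2+3R_k\|Y_1\|$ and $\lambda R_k^2\le L/4$. Combining these with (2),
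$$\|\mathbb E_*S\|\le\Big(\frac18+5\gamma\Big)\sigma,\qquad\mathbb E_*\|S\|^2\le\mathbb E_*(\|Y\|+T)^2\le\Big(2+\frac L4+21\gamma+25\gamma^2\Big)\sigma^2.$$
The lemma follows since $\gamma\le2^{-10}$. $\square$

We can now state the main result. Inequality (4) is exactly the conclusion of [5, Theorem 1].

**Theorem 1.** *Let Assumptions 1–3 hold, let $\Xi$ be $\alpha$-admissible, and let $r\ge2(\alpha+1)R$. For every $k\in[K]$, the output of Algorithm 1 satisfies the following.*

*(a) $\mathrm{MSE}_k\le R_k^2+K(D+R)^2\theta$.*

*(b) If $\gamma_k\le2^{-10}$, then*
$$\mathrm{MSE}_k\le\sigma_k^2+2K(R^2+D^2)\Big(1-\frac{r^2-6R^2}{4K(D+2R)^2}\Big)^{mK}.\tag{4}$$

Two remarks on the condition in (b) precede the proof.

**Remark 1.** *Since $\delta\ge2\alpha R$, the condition holds whenever*
$$\frac{\sigma_k}{R_k}\le\frac{\alpha^2}{256\log_2K}.$$
*It is thus a quantitative form of $\sigma_k\ll R_k$. It can be met for every $\alpha>1$, and it places no restriction on $m$, $n$, $D$ or the dimension.*

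**Remark 2.** *If $\alpha\ge16\sqrt{\log_2K}$, the condition is automatic. This includes the values $\alpha=\Theta(\sqrt{mK})$ and $\alpha=\Theta(mK)$ quoted in [5] for spectral K-means and convex clustering, once $mK$ exceeds a constant.*

*Proof of Theorem 1.* Let $A_l$ consist of all seeds from population $l$, and let $b_l$ be their average when $M_l\ge1$. By convexity, $\|b_l-\mu_l\|\le R_l$. Suppose every $M_l$ is positive. Then, for $a\in A_l$ and $j\ne l$,
$$\alpha\|a-b_l\|\le2\alpha R\,(1-1/|A_l|)<2\alpha R\le\delta,\qquad \|b_l-b_j\|\ge\delta.$$
The partition is therefore $\alpha$-separable, and the server returns $b_1,\dots,b_K$. By Lemma 1, the probability that some $M_l$ vanishes is at most $K\theta$. Even then, each returned center is an average of samples, so it lies within $D+R$ of $\mu_k$. Hence
$$\mathrm{MSE}_k\le\mathbb E\big[\|b_k-\mu_k\|^2;M_k\ge1\big]+K(D+R)^2\theta,\tag{5}$$
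which proves (a).

For (b), condition on the set of users that cover $k$, and suppose it is nonempty. Then $b_k-\mu_k$ is a sum of $M_k$ independent copies of $S$, each with the conditional law of Lemma 2, divided by $|A_k|\ge M_k$. Therefore
$$\mathbb E\big[\|b_k-\mu_k\|^2\,\big|\,M_k\big]\le\|\mathbb E_*S\|^2+\frac{\mathbb E_*\|S\|^2}{M_k}\le\Big(\frac14+\frac{9+L}{4M_k}\Big)\sigma_k^2.$$
This is at most $\sigma_k^2$ if $M_k\ge3+L/3$, and at most $(1+2L)\sigma_k^2$ otherwise. By Lemma 1 and Markov's inequality, the second case has probability at most $8^{3+L/3}\theta=2^9K\theta$. Using (1) and $\delta\le D-R$,
$$\mathbb E\big[\|b_k-\mu_k\|^2;M_k\ge1\big]\le\sigma_k^2+2^{10}L\sigma_k^2K\theta\le\sigma_k^2+K(D-R)^2\theta.$$
Substituting into (5) gives (4), because $(D-R)^2+(D+R)^2=2(R^2+D^2)$. $\square$

Finally, we show that a bound on $\gamma_k$ is necessary.

**Theorem 2.** *Let $\Xi$ be $\alpha$-admissible for datasets of every size, and let $r\ge2(\alpha+1)$ and $0<s\le1/5$. Suppose that $s\log_2K\ge48(r-2)^2$. Then there are populations satisfying Assumptions 1 and 2, with $R_k=1$ and $\sigma_k=s$ for all $k$, and a sample size $n\ge K$, such that (4) fails for $k=1$ and all large $m$.*

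*Proof.* Let $e_0,\dots,e_K$ be orthonormal and let $\mu_k=re_k/\sqrt2$, so that $D=r$. For $k\ge2$, let $P_k$ be the point mass at $\mu_k$. Let $P_1$ put mass $\varepsilon=s^2/(1+s^2)$ on the *outlier* $\mu_1+e_0$, and the remaining mass on $\mu_1-s^2e_0$. Its mean is $\mu_1$ and its variance is $s^2$, so the assumptions hold.

Consider a user with $n\widehat\varepsilon$ samples at the outlier. There are $K$ other locations, each holding at most $n$ samples, and a location has weight zero once it is drawn. Suppose the first $t\ge1$ draws miss the outlier. Then the samples at the outlier have total weight at least $n\widehat\varepsilon$, and all the others have total weight at most $(K-t)n(r^2+1)$. With $v=\widehat\varepsilon/(r^2+1)\le1$, the probability, given the data, that the outlier is never drawn is at most
$$\prod_{i=1}^{K-1}\Big(1+\frac vi\Big)^{-1}\le\prod_{i=1}^{K-1}\Big(1+\frac1i\Big)^{-v}=K^{-v}.$$
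As $n\to\infty$, we have $v\to\varepsilon/(r^2+1)\ge s^2/(2r^2)$ almost surely. Also, $r>4$ gives $sL\ge12r^2$. The probability $\beta$ that a user draws the outlier therefore satisfies
$$\liminf_{n\to\infty}\beta\ge1-K^{-s^2/(2r^2)}\ge1-2^{-6s}\ge\frac{4s}{1+4s}>2s+s^2,\tag{6}$$
where we used $2^{6s}\ge e^{4s}\ge1+4s$ and $s\le1/5$. Fix $n\ge K$ with $\beta>2s+s^2$.

Now let $m\to\infty$. Almost surely, all populations are eventually covered. The server then returns $b_1,\mu_2,\dots,\mu_K$, as in the proof of Theorem 1, and $b_1$ is the center closest to $\mu_1$. Each user contributes at most two seeds to $A_1$, and the sum of their $e_0$-coordinates has mean at least $\beta-s^2$. The strong law of large numbers and Fatou's lemma give
$$\liminf_{m\to\infty}\mathrm{MSE}_1\ge\Big(\frac{\beta-s^2}2\Big)^2>s^2.\tag{7}$$
The right-hand side of (4) tends to $s^2$, so (4) fails for all large $m$. $\square$

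**Remark 3.** *Single linkage with $\alpha=4$ and $r=10$ gives counterexamples for arbitrarily small ratios $\sigma_k/R_k=s$. The hypothesis of Theorem 2 reads $\gamma_1\ge48$, so the condition in Theorem 1(b) is sharp up to a constant. We have not optimized the constants, and we make no claim about the range $2^{-10}<\gamma_k<48$.*

**Remark 4.** *By (6), $\beta$ can be made arbitrarily close to 1 by increasing $K$ and $n$. The lower bound in (7) then exceeds $1/5$, so $R_k^2$ in Theorem 1(a) cannot be replaced by $R_k^2/5$. These examples need $K$ exponential in $r^2/s$. They limit what can be proved in general and do not describe typical instances.*

## V. Conclusion

We gave an elementary proof of the MSE inequality of [5], with its original constants, under a quantitative form of the assumption $\sigma_k\ll R_k$. We also showed that this form is necessary up to a constant factor. The explanation of robustness proposed in [3], [5] remains valid, since the probability of missing a population decays exponentially in the number of users. However, all users share the bias of K-means++ toward outliers, and averaging does not remove it. The size of $\sigma_kR_k\log K/\delta^2$ determines whether this bias can exceed $\sigma_k$.
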